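\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{When Does Longest-Idle-First Scheduling Forget Its Groups?\\ Cutoff and a Gaussian Profile for Client Groups and Cyclic Urns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The energy-harvesting federated learning scheme PipeCycle fills each group with the $n$ clients, out of $N$, that have been idle longest. Clients who train together therefore tend to train together again. We ask how long this dependence lasts when energy is plentiful and ties are broken at random. Let $r=N\bmod n$. If $r=0$, the groups never change. If $r>0$ and $n\le N/3$, we prove that they are forgotten abruptly, and we determine the limiting total variation distance at all times. For $n=o(N)$, the transition occurs after $(1+o(1))N^3\log N/(4\pi^2nr(n-r))$ group formations and has a Gaussian profile. The proof bounds the relative entropy of the whole schedule, with the sharp constant, from the motion of one client and the meeting time of two. It allows any number of clients to move at once. As a result, it also gives the cutoff time and profile of the cyclic Bernoulli--Laplace model with three or more urns and any nontrivial number of transferred balls. This answers a question of Eskenazis and Nestoridi and proves the cyclic case of a conjecture of Goenka, Hermon, and Schmid.
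\end{abstract}

\section{Introduction}

In energy-harvesting federated learning (FL), a client needs time to recharge after local training, so the server rotates the work among clients. PipeCycle, proposed by Jeong and Pappas~\cite{jeong}, does this with the \emph{longest-idle-first} (LIF) rule: each new group consists of the $n$ eligible clients that have waited longest. The rule controls how often each client trains. It also determines, less visibly, who trains with whom. That matters under heterogeneous data, because the bias of an aggregated update depends on the composition of its group.

Analyses of cyclic participation usually take the groups to be fixed, or to be redrawn after each pass over the population. LIF in general does neither. The members of a group become tied in idle time. If $n$ does not divide the population size $N$, some of them are passed over when their next turn comes, and these join the following group. The partition thus changes slowly, through tie-breaking alone. This suggests the question of this paper: \emph{how many groups must be formed before the current groups are independent of the original ones?}

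We answer it in the regime where batteries do not constrain the schedule. Write $N=qn+r$ with $0<r<n$. For every $n\le N/3$, the distance from independence falls from nearly one to nearly zero in a window much shorter than the time needed to reach that window. This behavior is called cutoff. When $n=o(N)$, it takes place at $(1+o(1))t^\star$, where
\begin{equation}\label{eq:tstar}
 t^\star=\frac{N^3\log N}{4\pi^2\,n\,r\,(n-r)} .
\end{equation}
Reshuffling forgets its groups in one pass, whereas LIF needs at least about $q^2\log N/\pi^2$ passes. We also find the shape of the transition and the mutual information that remains during it.

The difficulty is uniformity in the group size. At $n=2$ the schedule resembles a card shuffle with one local exchange per step. At $n$ proportional to $N$ it is an urn model in which a positive fraction of the balls may move at once. We prove one theorem that covers both ends and everything between. Applied to urns arranged in a cycle, it resolves \cite[Question~3]{eskenazis} and the cyclic case of \cite[Conjecture~1.10]{ghs}.

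\section{Background and Related Work}

\subsection{Correlated Client Participation}
Cho \emph{et al.}~\cite{cho} analyze FL with fixed groups visited cyclically. Wang and Ji~\cite{wang} treat regularized and strongly mixing participation, with the mixing behavior as a hypothesis. Sun \emph{et al.}~\cite{sun} model a minimum separation between participations by a Markov chain and study the resulting bias. Javani and Wang~\cite{javani} use age-based selection to minimize the variance of a client's waiting time. The analysis of PipeCycle~\cite{jeong} uses a worst-case bound on the bias of each group. These works do not determine when the joint composition of LIF groups is forgotten.

\subsection{Urn Models and Card Shuffles}
When $q=1$, the set of passed-over clients performs a random walk on a Kneser graph, whose cutoff was studied by Pourmiri and Sauerwald~\cite{pourmiri}. That chain is reversible with an explicit spectrum. The chains considered here are not reversible.

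The closest model with many classes is that of Nestoridi and White~\cite{nestoridi}, in which each urn of a cycle passes $r$ random balls to the next. They gave upper and lower bounds that do not match. Cutoff with many transfers is known for two urns~\cite{eskenazis,alameda}, and Eskenazis and Nestoridi asked for the mixing time on the cycle. Goenka, Hermon, and Schmid~\cite{ghs} proved cutoff for $r=1$ and a fixed number of urns, for a general class of routing rules, and conjectured it for larger $r$. Goenka and Prodromidis~\cite{gp} then found the Gaussian profile of the one-ball model. For the cycle, Theorem~\ref{thm:urn} removes the restrictions on both the number of transfers and the number of urns.

Among local shuffles, Jiang~\cite{jiang} proved cutoff with a Gaussian profile for the Rudvalis shuffle, matching Wilson's lower bound~\cite{wilson}. Defant~\cite{defant} proved cutoff for adjacent transpositions on a cycle. Both shuffles make one random exchange at a time.

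Our proof borrows two general devices. Exposing cards one at a time in an entropy bound, and following one particle conditionally on the paths of others, both appear in the work of Morris~\cite{morris06,morris09}. Comparison with a tilted measure is the idea of Yau's relative entropy method~\cite{yau}, which was used for a cutoff profile in~\cite{gjmm}. The estimates that make these devices work for classes of arbitrary size are Lemmas~\ref{lem:var}--\ref{lem:sharp}.

\section{System Model}

We use the slotted model of~\cite{jeong}. Each of $N$ clients independently harvests one energy unit per slot with probability $\delta$ and stores it without overflow. A participation takes $B+1$ slots and costs $B+1$ units. A client is eligible if it is idle and holds at least $B+1$ units. Every $R$ slots, the server forms a group from the $n$ eligible clients whose last participation is oldest. The pipeline is assumed large enough to accept groups at this rate. No tie-breaking rule is specified in~\cite{jeong}. We break ties uniformly at random, independently at each formation.

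Throughout, logarithms are natural and
\[
 N=qn+r,\quad 0\le r<n,\qquad p=r/n,\qquad v=p(1-p).
\]
The \emph{unconstrained schedule} applies the same rule without checking eligibility. It is the actual schedule when energy is plentiful.

\begin{proposition}[Energy-rich regime]\label{prop:energy}
Suppose that $\kappa:=8\big(\delta-\frac{B+1}{qR}\big)\ge0$ and that every client holds at least $B+1+E_{\rm res}$ units at the first formation, where $E_{\rm res}\ge0$. The actual and unconstrained schedules can be coupled to agree forever with probability at least $1-Ne^{-\kappa E_{\rm res}}$. If $\delta=1$, they agree with probability one.
\end{proposition}
\begin{proof}See Appendix~\ref{app:energy}.\end{proof}

For $\kappa>0$, a reserve of $2\kappa^{-1}\log N$ units therefore transfers all total variation statements below to the battery-constrained system, with error at most $1/N$. From now on we study the unconstrained schedule.

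\section{Longest-Idle-First as a Flow of Clients}

\subsection{The Age Configuration}
Let time $t$ count formations, with $t=0$ just after the $q$-th. Give age $a\in\{0,\dots,q-1\}$ to the members of the group formed $a$ steps ago, and age $q$ to the other $r$ clients. Let $X_t(i)$ be the age of client $i$. Knowing $X_t$ is the same as knowing the last $q$ groups.

The next group consists of the $r$ clients of age $q$ and of $n-r$ random clients of age $q-1$. These return to age $0$, and all other ages increase by one. If $r=0$, then $X_{t+q}=X_t$ and nothing is forgotten. We assume $r>0$ from here on.

\subsection{Flow Chains}
A \emph{flow chain} has finitely many classes $a$, with sizes $n_a\ge1$ summing to $N$, and integer flows $n_{ab}\ge0$ satisfying $\sum_b n_{ab}=\sum_b n_{ba}=n_a$. A state assigns $n_a$ labeled clients to each class $a$. In one step, each class $a$ is split independently and uniformly into parts of sizes $(n_{ab})_b$, and part $b$ moves to class $b$.

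LIF is the flow chain with $n_{a,a+1}=n$ for $a<q-1$, $n_{q-1,0}=n-r$, and $n_{q-1,q}=n_{q,0}=r$. The \emph{cyclic urn model} has $q$ classes of size $n$, indexed modulo $q$, with $n_{a,a+1}=r$ and $n_{a,a}=n-r$. For that model $N=qn$, and we keep the notation $p=r/n$, $v=p(1-p)$.

\subsection{Measuring Memory}
Relabeling the clients commutes with the dynamics and acts transitively on states. Hence the uniform law $\cU$ is stationary, and
\[
 d(t)=\big\|\Pr[X_t\in\cdot\mid X_0]-\cU\big\|_{\rm TV}
\]
does not depend on $X_0$. For uniform $X_0$, as in LIF, it equals the distance of $(X_0,X_t)$ from a pair of independent uniform states. Put $\tmix(\eta)=\min\{t:d(t)\le\eta\}$.

One client follows the kernel $P(a,b)=n_{ab}/n_a$, with stationary law $\pi(a)=n_a/N$. Define
\[
 h_t(a,b)=\frac{P^t(a,b)}{\pi(b)}-1,\qquad H_t=\sum_{a,b}\pi(a)\pi(b)\,h_t(a,b)^2 .
\]
Let $\Pi$ be the kernel whose rows all equal $\pi$, and let $\rho$ be the spectral radius of $P-\Pi$. Both $d(t)$ and $H_t$ are nonincreasing. Since $H_t$ is the squared Hilbert--Schmidt norm of $P^t-\Pi$ on $L^2(\pi)$, we have $H_t\ge\rho^{2t}$.

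\section{Convergence Analysis}

Consider a sequence of flow chains with $N\to\infty$, each with an integer time scale $\tau\ge1$. The letters $c,C$ denote positive constants that are uniform along the sequence and may change between occurrences. Two clients \emph{meet} when they are in the same class at the same time.

\begin{assumption}[Relaxation of one client]\label{as:one}
We have $c\le\tau\log(1/\rho)\le C$, and for all $t\ge\tau$,
\[
 \max_{a,b}|h_t(a,b)|\le C\rho^t,\qquad H_t-H_{t+1}\le C\rho^{2t}/\tau .
\]
\end{assumption}

\begin{assumption}[Meeting of two clients]\label{as:two}
From any state, any two clients meet within $C\tau$ steps with probability at least $1/2$. Moreover, for every integer $K\ge2$, the classes can be partitioned into cells of $\pi$-mass at least $K^{-2}$ such that two clients starting in one cell meet within $\lfloor\tau/K\rfloor$ steps with probability at least $1-CK^{-1/2}$.
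\end{assumption}

\begin{theorem}[Profile of a flow chain]\label{thm:main}
Under Assumptions~\ref{as:one} and~\ref{as:two},
\begin{equation}\label{eq:profile}
 \sup_{t\ge0}\Big|d(t)-\erf\big(\sqrt{NH_t/8}\,\big)\Big|\longrightarrow0 .
\end{equation}
In particular, for each fixed $\eta\in(0,1)$,
\begin{equation}\label{eq:cutoff}
 \tmix(\eta)=\frac{\log N}{2\log(1/\rho)}+O_\eta(\tau).
\end{equation}
If $NH_t\to\sigma^2\in(0,\infty)$ and $X_0$ is uniform, the mutual information between $X_0$ and $X_t$ tends to $\sigma^2/2$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The first term of \eqref{eq:cutoff} has order $\tau\log N$, so there is cutoff. For LIF, both assumptions can be verified however $n$ and $r$ vary with $N$.

\begin{theorem}[Memory of longest-idle-first]\label{thm:lif}
For all $N,n$ with $q\ge3$ and $r>0$, LIF satisfies Assumptions~\ref{as:one} and~\ref{as:two} with absolute constants and $\tau=\lceil q^3/v\rceil$. Here $\rho$ is the largest modulus of a root of
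\[
 z^q+z^{q-1}+\dots+z+p .
\]
Consequently, Theorem~\ref{thm:main} applies along every such sequence with $N\to\infty$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lif}.\end{proof}

\begin{corollary}[System-level form]\label{cor:system}
If $r>0$ and $n=o(N)$, then
\[
 \log\frac1\rho=\frac{2\pi^2nr(n-r)}{N^3}\Big(1+O\big(\tfrac nN\big)\Big),\qquad
 \sup_{t\ge0}\Big|d(t)-\erf\big(\tfrac12\sqrt N\rho^t\big)\Big|\to0 ,
\]
and $\tmix(\eta)/t^\star\to1$ for each $\eta\in(0,1)$, with $t^\star$ as in \eqref{eq:tstar}.
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

\begin{theorem}[Cyclic urns]\label{thm:urn}
Consider any sequence of cyclic urn models with $q\ge3$, $1\le r\le n-1$, and $N=qn\to\infty$. Then
\[
 \sup_{t\ge0}\Big|d(t)-\erf\Big(\tfrac12\sqrt N\,\big(1-4v\sin^2\tfrac\pi q\big)^{t/2}\Big)\Big|\to0 .
\]
There is cutoff at time $\log N/|\log(1-4v\sin^2(\pi/q))|$, with window $O(q^2/v)$.
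\end{theorem}
\begin{proof}See Appendix~\ref{app:urn}.\end{proof}

Coloring the balls by initial urn and forgetting their labels does not change $d(t)$, because the law of $X_t$ is invariant under relabeling within colors. Every other initial coloring is a projection of the labeled chain. Thus $d(t)$ is also the worst-case distance of the balanced model in~\cite{ghs}. For fixed $q$ and $r=o(n)$, the cutoff time is asymptotic to $n\log n/(4r\sin^2(\pi/q))$. For fixed $q$ and $r/n$ bounded away from $0$ and $1$, it has order $\log n$. These are the two assertions of \cite[Conjecture~1.10]{ghs} for the cyclic shift on at least three urns.

\smallskip
\noindent\textbf{Remark.} \emph{(Memory in the gradient bias)}
Let $f_i$ be the local losses and $f$ their average. Fix a model $\mathbf x$, and put $\boldsymbol\xi_i=\nabla f_i(\mathbf x)-\nabla f(\mathbf x)$ and $\zeta^2=N^{-1}\sum_i\|\boldsymbol\xi_i\|^2$. Let $\mathbf e_t$ be the average of $\boldsymbol\xi_i$ over the LIF group formed at time $t$. Then
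\begin{equation}\label{eq:auto}
 \E\langle\mathbf e_0,\mathbf e_t\rangle=\frac{\zeta^2}{N-1}\,h_t(0,0).
\end{equation}
Hence the correlation between group biases decays on the scale $\tau$, while independence of the groups themselves takes longer by a factor of order $\log N$.
\begin{proof}See Appendix~\ref{app:energy}.\end{proof}

\section{Numerical Illustration}

Table~\ref{tab} evaluates \eqref{eq:tstar} at $N=100$, the population used in~\cite{jeong}. The entries are values of an asymptotic formula, not simulation results. The experiments in~\cite{jeong} use $n\in\{4,8,20\}$. In the energy-rich regime, two of these choices repeat one partition forever. For the third, the formula gives about 900 formations, or 73 passes. The dependence on $n$ is not monotone: among nearby group sizes, those with $r$ close to $n/2$ forget fastest.

\begin{table}[h]
\caption{Leading-order forgetting time for $N=100$}\label{tab}
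\centering
\begin{tabular}{|c||c|c|c|c|c|c|c|c|}\hline
$n$&4&7&8&9&10&11&12&20\\\hline
$r$&0&2&4&1&0&1&4&0\\\hline
$t^\star$&$\infty$&1666&911&1620&$\infty$&1060&304&$\infty$\\\hline
\end{tabular}
\end{table}

\section{Conclusions}

With random tie-breaking and plentiful energy, LIF forgets its groups abruptly, at a time that depends on the remainder of $N$ modulo $n$. We determined this time and the shape of the transition for all $n\le N/3$, and obtained the same results for cyclic urns with arbitrarily many transfers.

These results describe the schedule and do not give a training rate. We have not treated scarce energy, where shortages also reorder the clients, or the randomly routed urns in the general conjecture of~\cite{ghs}. We also exclude $q=2$, where a double eigenvalue at $p=1/4$ violates Assumption~\ref{as:one}.

\appendices
\section{Preliminaries}

\subsection{Quoted Results}
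We use three published results. In the last two, $\varsigma$ is a uniform permutation of $[N]$.
\begin{itemize}
\item[(F1)] \cite{h63} A centered variable $Y$ with values in an interval of length $L$ satisfies $\E e^{sY}\le e^{s^2L^2/8}$. The mean of $m$ draws without replacement from a population in $[0,1]$ falls below its expectation by $x$ or more with probability at most $e^{-2mx^2}$.
\item[(F2)] \cite{h51} Suppose real $N\times N$ arrays $A$ have zero row and column sums, $\max|A_{ij}|\to0$, and $N^{-1}\sum A_{ij}^2\to\sigma^2\in(0,\infty)$. Then $\sum_iA_{i\varsigma(i)}$ converges in law to $\mathcal N(0,\sigma^2)$.
\item[(F3)] \cite{cll} For a nonnegative array $F$, we have $\E\prod_iF_{i\varsigma(i)}\le\prod_i\big(N^{-1}\sum_jF_{ij}^2\big)^{1/2}$.
\end{itemize}

\subsection{Hidden Clients}
Fix the state $X_0$ and an integer $1\le m\le N$. Independently of the chain, choose a uniform set $U$ of $m$ \emph{hidden} clients and a uniform $I\in U$. Let $\cF_t$ be generated by $U$, $I$, and the paths of the clients outside $U$ up to time $t$. Let $\cG_t$ be generated by $U$, $I$, and all paths up to time $t$. Define the $\cF_t$-measurable quantities
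\[
 \mu_t(a)=\Pr[X_t(I)=a\mid\cF_t],\qquad \nu_t(a)=\frac{|\{j\in U:X_t(j)=a\}|}{m},\qquad u_t=\mu_t-\nu_t,\qquad W_t=\sum_a\frac{u_t(a)^2}{\nu_t(a)},
\]
and put $w_t=(\E W_t)^{1/2}$. Terms with zero denominator are omitted throughout.

All admissible paths of a flow chain up to time $t$ are equally likely. Given $\cF_t$, the hidden paths are therefore uniform among those whose flows at each step equal $n_{ab}$ minus the visible flows. The number of choices at a step depends only on these residual flows. Hence, conditionally, each class of hidden clients is again split independently and uniformly at each step, with time-dependent part sizes.

In particular, given $\cF_t$, every hidden client moves from time $s$ to time $t$ by the same kernel $M_{s,t}$, which is determined by the residual flows between these times. We have $\mu_t=\mu_sM_{s,t}$ and $\nu_t=\nu_sM_{s,t}$. For a kernel $M$ and a signed measure $u$ supported on the support of $\nu$, Cauchy--Schwarz gives
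\begin{equation}\label{eq:contract}
 \sum_b\frac{(uM)(b)^2}{(\nu M)(b)}\le\sum_a\frac{u(a)^2}{\nu(a)} .
\end{equation}
Thus $W_t$ is nonincreasing, and $W_t\le W_0\le m$.

Once two hidden clients meet, their later positions have the same conditional law. So if hidden clients $j,j'$ are in classes $a,a'$ at time $s$, then
\begin{equation}\label{eq:meet}
 \E\big[\|M_{s,t}(a,\cdot)-M_{s,t}(a',\cdot)\|_1\mid\cG_s\big]\le2\Pr[j,j'\text{ do not meet in }[s,t]\mid\cG_s].
\end{equation}

Finally, write $u\phi=\sum_au(a)\phi(a)$ and $\|u\|_*^2=\sum_au(a)^2/\pi(a)$. If $u$ has total mass zero, then
\begin{equation}\label{eq:dual}
 \|uP^k\|_*=\Big\|\sum_au(a)h_k(a,\cdot)\Big\|_{L^2(\pi)} .
\end{equation}

\section{Convergence Analyses}

\subsection{Lemmas}

\begin{lemma}[Entropy decomposition]\label{lem:chain}
Let $\mathcal L_t$ be the law of $X_t$. Then $\KL(\mathcal L_t\|\cU)\le\sum_{m=1}^N\E\KL(\mu_t\|\nu_t)$, where the $m$-th term uses $m$ hidden clients.
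\end{lemma}
\begin{proof}
Order the clients as $i_1,\dots,i_N$ and apply the chain rule, exposing $i_N$ first. Under $\cU$, given the classes of $i_{m+1},\dots,i_N$, the class of $i_m$ has the law $\nu_t$ associated with $U=\{i_1,\dots,i_m\}$. Under $\mathcal L_t$, its conditional law is an average of the laws $\mu_t$ with $I=i_m$. Apply convexity of relative entropy, and average over all orderings.
\end{proof}

\begin{lemma}[Fluctuations of the conditional law]\label{lem:var}
For $s\le t$, we have $\E[u_t\mid\cG_s]=u_sP^{t-s}$. For every map $\phi$ from classes to a Euclidean space,
\[
 \E\big\|(u_t-u_sP^{t-s})\phi\big\|^2\le\frac{2w_s^2}{m}\max_a\|\phi(a)\|^2 .
\]
\end{lemma}
\begin{proof}
Put $g_j=u_s(X_s(j))/(m\nu_s(X_s(j)))$ for $j\in U$ and $g_j=0$ otherwise. These weights are $\cG_s$-measurable, $\sum_jg_j^2=W_s/m$, and
\[
 u_t\phi=u_sM_{s,t}\phi=\E\Big[\sum_jg_j\phi(X_t(j))\,\Big|\,\cG_s\vee\cF_t\Big].
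\]
This gives the first claim. By Jensen's inequality and summation over coordinates, the second follows once we show, for real $\phi$, that
\begin{equation}\label{eq:negcor}
 \Var\Big(\sum_jg_j\phi(X_t(j))\,\Big|\,\cG_s\Big)\le2\sum_jg_j^2\Var\big(\phi(X_t(j))\mid\cG_s\big).
\end{equation}
For each $j$, the process $(P^{t-k}\phi)(X_k(j))$, $s\le k\le t$, is a $\cG_k$-martingale. Given $\cG_k$, the next increments in different classes are independent. Within class $a$, they are exchangeable and sum to zero. They vanish if $n_a=1$. Otherwise they have a common variance $V$ and pairwise covariance $-V/(n_a-1)$, so their $g$-weighted sum has variance at most
\[
 \frac{n_a}{n_a-1}\,V\sum_{j:X_k(j)=a}g_j^2\le2V\sum_{j:X_k(j)=a}g_j^2 .
\]
Summing over classes and steps proves \eqref{eq:negcor}.
\end{proof}

From now on, Assumptions~\ref{as:one} and~\ref{as:two} are in force.

\begin{lemma}[Averaging within cells]\label{lem:smooth}
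Let $K\ge2$ and $\ell=\lfloor\tau/K\rfloor$. Put $\|u\|_\square^2=\sum_Du(D)^2/\pi(D)$, where $D$ ranges over the cells of Assumption~\ref{as:two}. For all $t\ge0$,
\[
 w_{t+\ell}\le\big(1+\tfrac1K\big)\big(\E\|u_t\|_\square^2\big)^{1/2}+CK^{-1/4}w_t+K\sqrt m\,e^{-m/K^6}.
\]
\end{lemma}
\begin{proof}
Write $M=M_{t,t+\ell}$, $u=u_t$, and $\nu=\nu_t$. For $a\in D$, let
\[
 \bar u(a)=\frac{\nu(a)}{\nu(D)}u(D),\qquad \Delta(a,\cdot)=M(a,\cdot)-\sum_{a'\in D}\frac{\nu(a')}{\nu(D)}M(a',\cdot).
\]
Then $u_{t+\ell}=\bar uM+u\Delta$. We bound the two terms separately.

Since $\sum_a\nu(a)|\Delta(a,b)|\le2\nu_{t+\ell}(b)$, Cauchy--Schwarz gives
\[
 \sum_b\frac{(u\Delta)(b)^2}{\nu_{t+\ell}(b)}\le2\sum_a\frac{u(a)^2}{\nu(a)}\|\Delta(a,\cdot)\|_1 .
\]
Condition on $\cG_t$ and use \eqref{eq:meet} with Assumption~\ref{as:two}. The expectation of the right side is at most $CK^{-1/2}w_t^2$.

By \eqref{eq:contract}, the corresponding sum for $\bar uM$ is at most $\sum_Du(D)^2/\nu(D)$. This quantity never exceeds $W_t\le m$. It is at most $(1-1/K)^{-1}\|u\|_\square^2$ if $\nu(D)\ge(1-1/K)\pi(D)$ for every cell. There are at most $K^2$ cells, and $U$ is independent of $X_t$. By (F1), this condition fails with probability at most $K^2e^{-2m/K^6}$. Minkowski's inequality and $(1-1/K)^{-1/2}\le1+1/K$ finish the proof.
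\end{proof}

For the next two lemmas, fix $\beta\in(0,1)$ and let $m\ge N^\beta$. Constants may depend on $\beta$, the population $N$ is large, and all estimates are uniform in $m$. Set
\[
 K=\lfloor N^{\beta/8}\rfloor,\qquad \ell=\lfloor\tau/K\rfloor,\qquad\epsilon=N^{-\beta/40},\qquad J=\lceil40/\beta\rceil .
\]
Both $K^{-1/4}$ and $K/\sqrt m$ are $o(\epsilon)$, and the last term in Lemma~\ref{lem:smooth} is at most $N^{-2}$. Apply Lemma~\ref{lem:var} with $\phi(a)$ equal to $\pi(D)^{-1/2}$ times the unit vector indexed by the cell $D\ni a$. Here $\|\phi(a)\|\le K$. Since $\|\cdot\|_\square\le\|\cdot\|_*$ and $w_t\le w_s$, Lemma~\ref{lem:smooth} yields
\begin{equation}\label{eq:key}
 w_{t+\ell}\le(1+\epsilon)\big(\E\|u_sP^{t-s}\|_*^2\big)^{1/2}+\epsilon w_s+N^{-2}\qquad(s\le t).
\end{equation}
At time zero we have $\|u_0\|_\square\le2K$ and $w_0\le\sqrt m$, so Lemma~\ref{lem:smooth} also gives
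\begin{equation}\label{eq:early}
 w_\ell\le\epsilon\sqrt m .
\end{equation}

\begin{lemma}[Decay at the one-client rate]\label{lem:decay}
If $t\ge2J\tau$ and $\rho^t\ge1/N$, then $w_t\le C\rho^t$.
\end{lemma}
\begin{proof}
For $k\ge\tau$, \eqref{eq:dual} gives $\|u_sP^k\|_*\le C\rho^k\|u_s\|_1$, and $\|u_s\|_1\le\min(2,W_s^{1/2})$. Since $\rho^{-\tau}\le C$, \eqref{eq:key} implies
\begin{equation}\label{eq:rec}
 w_{s+T}\le C\rho^T\min(1,w_s)+\epsilon w_s+N^{-2}\qquad(T\ge2\tau).
\end{equation}
Apply this $J$ times with $T=2\tau$. As $w_0\le\sqrt N$ and $\epsilon^J\le1/N$, we obtain $w_{2J\tau}\le C$. By monotonicity, this proves the claim for $t\le4J\tau$.

For larger $t$, split $[2J\tau,t]$ into $J$ intervals whose integer lengths differ by at most one. Each length $T$ satisfies $2\tau\le T\le t/J$, so $\rho^T\ge N^{-1/J}\ge\epsilon$. On each interval, \eqref{eq:rec} becomes $w_{s+T}\le C\rho^Tw_s+N^{-2}$. Since $J$ is a constant, composing these bounds proves the claim.
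\end{proof}

\begin{lemma}[Sharp entropy per client]\label{lem:sharp}
Let $t=t_N$ be such that $N\rho^{2t}$ stays bounded away from $0$ and $\infty$. Then
\[
 \E\KL(\mu_t\|\nu_t)\le\tfrac12H_t+o(1/N).
\]
\end{lemma}
\begin{proof}
Here $t$ has order $\tau\log N$ and $H_t$ has order $1/N$.

\emph{Step 1: the second moment.} Put $s=t-2\tau$. By Lemma~\ref{lem:var}, $Z_k=u_kP^{t-\ell-k}$ is a martingale for $\ell\le k\le s$. Let $k<k'\le s$ with $k'-k\le\tau$. Using \eqref{eq:dual} and Lemma~\ref{lem:var} with $\phi(a)=h_{t-\ell-k'}(a,\cdot)\in L^2(\pi)$, we get
\[
 \E\|Z_{k'}-Z_k\|_*^2\le C\,\frac{w_k^2}{m}\,\rho^{2(t-k)}\le C\epsilon^2\rho^{2t}.
\]
The last inequality uses \eqref{eq:early} and monotonicity when $k<2J\tau$. Otherwise it uses Lemma~\ref{lem:decay} and $1/m\le\epsilon^2$. The range $[\ell,s]$ splits into $O(\log N)$ such intervals, so $\E\|Z_s-Z_\ell\|_*^2=o(1/N)$.

Now take $\phi(a)=h_{t-2\ell}(a,\cdot)$, so that $\|Z_\ell\|_*=\|\mu_\ell\phi-\nu_\ell\phi\|$. Since $X_\ell(I)$ has law $\pi$, Jensen's inequality gives $\E\|\mu_\ell\phi\|^2\le H_{t-2\ell}$. The vector $\nu_\ell\phi$ is the mean of $m$ draws without replacement from a population with mean $\pi\phi=0$, so $\E\|\nu_\ell\phi\|^2\le H_{t-2\ell}/m$. By Assumption~\ref{as:one}, $H_{t-2\ell}\le H_t+C\rho^{2t}/K$. Altogether, $\E\|Z_s\|_*^2\le H_t+o(1/N)$.

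Apply \eqref{eq:key} with $t-\ell$ in place of $t$, and bound $w_s$ by Lemma~\ref{lem:decay}. This gives
\begin{equation}\label{eq:sharp}
 w_t^2\le H_t+o(1/N).
\end{equation}

\emph{Step 2: the conditional density.} Let $x=u_t/\nu_t$ and $z=h_t(X_0(I),\cdot)$, viewed as functions of the class. Then $z$ is $\cF_0$-measurable, $\pi z=0$, and $\max|z|=O(N^{-1/2})$. Also
\[
 \E[\mu_tz]=\E z(X_t(I))=H_t,\qquad \E[\pi z^2]=H_t .
\]
Given $I$ and $X_t$, the set $U\setminus\{I\}$ is uniform. Hence $\E[\nu_t\mid I,X_t]$ is a mixture of $\pi$ and the point mass at $X_t(I)$, where the latter has weight $(N-m)/(m(N-1))\le1/m$. It follows that $\E[\nu_tz]=o(1/N)$ and $\E[\nu_tz^2]=H_t+o(1/N)$. With \eqref{eq:sharp},
\begin{equation}\label{eq:close}
 \E\big[\nu_t(x-z)^2\big]=w_t^2-2\E[u_tz]+\E[\nu_tz^2]=o(1/N).
\end{equation}

\emph{Step 3: the entropy.} For $x\ge-1$,
\[
 (1+x)\log(1+x)-x\le\tfrac12x^2+x^2\min(1,|x|).
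\]
For $x\ge0$ this follows by comparing second derivatives, and for $x<0$ from the power series. Considering separately $|x|\le2\max|z|$ and $|x|>2\max|z|$ bounds the last term by $8\max|z|^3+4(x-z)^2$. Integrate against $\nu_t$, take expectations, and use \eqref{eq:sharp} and \eqref{eq:close}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
First let $t=t_N$ satisfy $NH_t\to\sigma^2\in(0,\infty)$. Since $\rho^{2t}\le H_t$, we have $t\ge c\tau\log N$ for large $N$. Assumption~\ref{as:one} then shows that $N\rho^{2t}$ is bounded away from $0$ and $\infty$.

\emph{Step 1: total entropy.} By Assumption~\ref{as:two} and the Markov property, there is a constant $\beta\in(0,1)$ such that two given clients fail to meet by time $t$ with probability at most $N^{-3\beta}$. We have
\[
 u_t=\sum_a\nu_0(a)\big(M_{0,t}(X_0(I),\cdot)-M_{0,t}(a,\cdot)\big),
\]
so \eqref{eq:meet} gives $\E\|u_t\|_1\le2N^{-3\beta}$. Moreover, $\KL(\mu_t\|\nu_t)\le W_t\le m\|u_t\|_1$, because every nonzero $\nu_t(a)$ is at least $1/m$. The terms with $m<N^\beta$ in Lemma~\ref{lem:chain} thus sum to at most $2N^{-\beta}$. Lemma~\ref{lem:sharp} handles the others, and we obtain
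\begin{equation}\label{eq:entropy}
 \KL(\mathcal L_t\|\cU)\le\sigma^2/2+o(1).
\end{equation}

\emph{Step 2: a tilted measure.} Put $S(X)=\sum_ih_t(X_0(i),X(i))$. Its mean under $\mathcal L_t$ is exactly $NH_t$. Under $\cU$, it has the law of $\sum_iA_{i\varsigma(i)}$ with $A_{ij}=h_t(X_0(i),X_0(j))$. This array has zero row and column sums, entries of size $O(N^{-1/2})$, and $N^{-1}\sum A_{ij}^2=NH_t$. By (F2), $S$ converges in law to $\mathcal N(0,\sigma^2)$ under $\cU$. By (F3) and (F1),
\[
 \E_\cU e^{2S}\le\prod_i\Big(\frac1N\sum_je^{4A_{ij}}\Big)^{1/2}\le\exp\big(4N\max A_{ij}^2\big)=O(1).
\]
Thus $e^S$ is uniformly integrable, and $\mathcal Z:=\E_\cU e^S\to e^{\sigma^2/2}$. Let $\mathcal Q$ have density $e^S/\mathcal Z$ with respect to $\cU$. By \eqref{eq:entropy},
\[
 0\le\KL(\mathcal L_t\|\mathcal Q)=\KL(\mathcal L_t\|\cU)-NH_t+\log\mathcal Z\le o(1).
\]
This proves $\KL(\mathcal L_t\|\cU)\to\sigma^2/2$, which is the statement on mutual information. By Pinsker's inequality, $\|\mathcal L_t-\mathcal Q\|_{\rm TV}\to0$. Hence, with $Y$ standard normal,
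\[
 d(t)=\tfrac12\E_\cU\big|e^S/\mathcal Z-1\big|+o(1)\longrightarrow\tfrac12\E\big|e^{\sigma Y-\sigma^2/2}-1\big|=\erf\big(\sigma/\sqrt8\big).
\]

\emph{Step 3: all times.} By passing to subsequences, \eqref{eq:profile} reduces to the case just treated and the cases $NH_t\to\infty$ and $NH_t\to0$. Fix $L>0$, and let $t'$ be the last time with $N\rho^{2t'}\ge L$. Since $\rho\ge c$, we have $L\le NH_{t'}\le CL$ for large $N$, with $C$ independent of $L$.

If $NH_t\to\infty$, then eventually $t<t'$, so $\liminf d(t)\ge\erf(\sqrt{L/8})$. If $NH_t\to0$, then eventually $t>t'$, so $\limsup d(t)\le\erf(\sqrt{CL/8})$. Letting $L\to\infty$ and $L\to0$, respectively, proves \eqref{eq:profile}. Finally, \eqref{eq:cutoff} follows from $\rho^{2t}\le H_t\le C\rho^{2t}$ for $t\ge\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lif}}\label{app:lif}
\begin{proof}
Put $\bar q=q+p=N/n$. Then $\pi(a)=1/\bar q$ for $a<q$ and $\pi(q)=p/\bar q$. The gaps between the participations of one client are independent, equal to $q$ with probability $1-p$ and to $q+1$ with probability $p$.

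\emph{Step 1: meeting times.} Let $Y_k$ be a walk from $0$ with steps $+1,-1,0$ of probabilities $v,v,1-2v$. Its characteristic function satisfies $0\le1-2v(1-\cos\theta)\le e^{-4v\theta^2/\pi^2}$ on $[-\pi,\pi]$. Fourier inversion therefore gives $\max_j\Pr[Y_k=j]\le1/(2\sqrt{vk})$. By reflection, for every integer $j\ge0$,
\begin{equation}\label{eq:walk}
 \Pr[Y\text{ avoids }-j\text{ up to time }k]=\Pr[-j<Y_k\le j]\le j/\sqrt{vk}.
\end{equation}

Two clients of ages $a<a'$ move independently until they meet, so we may compute with independent copies. The difference between their next participation times lies in $[0,a'-a+1]$. Over later participations, this difference changes by the steps of $Y$, and the clients have met once it is zero. Each gap is at most $q+1$. For $\ell\ge4(q+1)$, apply \eqref{eq:walk} with $k=\lfloor\ell/(q+1)\rfloor-1$ to obtain
\begin{equation}\label{eq:lifmeet}
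 \Pr[\text{no meeting within }\ell\text{ steps}]\le C\,\frac{a'-a}{q}\sqrt{\tau/\ell}.
\end{equation}
Taking $\ell$ to be a large multiple of $\tau$ proves the first part of Assumption~\ref{as:two}. For the second part, we choose the cells as follows.
\begin{itemize}
\item If $q\ge K$, split $\{0,\dots,q-1\}$ into intervals with lengths between $\lceil q/K\rceil$ and $2\lceil q/K\rceil$, and add age $q$ to the last one. Each cell has mass at least $1/(2K)\ge K^{-2}$ and diameter at most $4q/K$. Apply \eqref{eq:lifmeet} with $\ell=\lfloor\tau/K\rfloor\ge4q^2$.
\item If $q<K$ and $p\ge1/K$, use single classes. Each has mass at least $p/(q+1)\ge K^{-2}$, and clients in one cell meet at time zero.
\item If $q<K$ and $p<1/K$, use single classes but merge ages $q-1$ and $q$. Each cell has mass at least $1/K$. Clients of these two ages meet after one step with probability $1-p$, and $\tau\ge1/p>K$.
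\end{itemize}

\emph{Step 2: reduction to a renewal sequence.} Let $y_s=\bar qP^s(0,0)-1$. Put $a^*=a$ for $a<q$ and $q^*=-1$. Ages increase deterministically up to $q-1$, and age $q$ is followed by age $0$. Hence, for $t>q$,
\begin{equation}\label{eq:hy}
 h_t(a,b)=y_{t+a^*-b}.
\end{equation}
Since $h_{t+1}(\cdot,b)=Ph_t(\cdot,b)$ and only age $q-1$ has a random transition,
\[
 H_t-H_{t+1}=\frac v{\bar q}\sum_b\pi(b)\,(y_{t-b}-y_{t-b-1})^2 .
\]
As $q+1\le\tau/2$, Assumption~\ref{as:one} will follow from
\begin{equation}\label{eq:goal}
 c\le\tau\log(1/\rho)\le C,\qquad |y_s|+q\,|y_{s+1}-y_s|\le C\rho^s\quad(s\ge\tau/2).
\end{equation}

The characteristic polynomial of $P$ is
\[
 \chi(z)=z^{q+1}-(1-p)z-p=(z-1)(z^q+\dots+z+p).
\]
The renewal equation gives $\sum_sP^s(0,0)z^{-s}=z^{q+1}/\chi(z)$ for $|z|>1$. Therefore
\begin{equation}\label{eq:contour}
 y_s+1=\frac{\bar q}{2\pi\ii}\oint_{|z|=2}\frac{z^{s+q}}{\chi(z)}\,dz .
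\end{equation}
A nonzero root $\lambda$ satisfies $\lambda\chi'(\lambda)=q\lambda^{q+1}+p$. If it is simple, it contributes $\bar q\lambda^s/(q+p\lambda^{-q-1})$ to \eqref{eq:contour}. The root $1$ contributes $1$.

\emph{Step 3: large $q$.} Let $q\ge q_0$, where $q_0$ is a sufficiently large absolute constant. The radii $\varrho$ with $\varrho^{q+1}\in[1/4,1/2]$ form an interval of length at least $c/q$. Choose one at distance at least $c/q^2$ from the moduli of all $q+1$ roots, and move the contour to $|z|=\varrho$. On that circle $|\chi|\ge(c/q^2)^{q+1}$. For $s\ge\tau/2\ge2q^3$, the remaining integral is therefore at most
\[
 \bar q\,(Cq^2)^{q+1}2^{-s/(q+1)}\le q^{-1}e^{-cs/q}
\]
in absolute value. Every root outside the circle has $|p\lambda^{-q-1}|\le4$. It is thus simple and contributes $(1+O(1/q))\lambda^s$, with a coefficient independent of $s$.

Write such a root as $\lambda=e^\omega$, where $\omega=-\alpha+\ii\theta$, $0\le\alpha\le2/q$, and $|\theta|\le\pi$. Fix a small absolute constant $\epsilon_0$ before choosing $q_0$. On the disc $|\omega|\le\epsilon_0$, the function $\Lambda(\omega)=\log(1-p+pe^{-\omega})$ satisfies
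\[
 |\Lambda'|\le2,\qquad\Lambda'(0)=-p,\qquad\Lambda''(\omega)=\frac{ve^{-\omega}}{(1-p+pe^{-\omega})^2}=v\big(1+O(|\omega|)\big),
\]
uniformly in $p$. In this disc, the root equation is $q\omega=2\pi\ii k+\Lambda(\omega)$ for an integer $k$. By contraction, it has at most one solution $\omega_k$ for each $k$, and exactly one for $k=0,\pm1$. We have $\omega_0=0$ and $\omega_{-1}=\overline{\omega_1}$. Expanding gives $\bar q\omega_k=2\pi\ii k+\frac v2\omega_k^2(1+O(|\omega_k|))$. Solving for $\omega_k$ and then taking real parts yields
\begin{equation}\label{eq:roots}
 \omega_k=\frac{2\pi\ii k}{\bar q}\Big(1+O\Big(\frac{|\omega_k|}q\Big)\Big),\qquad
 \alpha_k=\frac{2\pi^2k^2v}{\bar q^3}\big(1+O(|\omega_k|)\big).
\end{equation}
Choose $\epsilon_0$ so that the last factor lies in $[2/3,4/3]$. Then $\alpha_1$ has order $1/\tau$, and $\alpha_k-\alpha_1\ge k^2\alpha_1/4$ for $|k|\ge2$. Also $|e^{\omega_k}-1|\le C|k|/q$.

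Any remaining root outside the circle has $|\theta|\ge\epsilon_0/2$. From
\[
 e^{-2(q+1)\alpha}=|(1-p)\lambda+p|^2\le1-2v|\lambda|(1-\cos\theta)
\]
we get $\alpha\ge cv/q\ge cq^2/\tau$. It follows that $\rho=e^{-\alpha_1}$. For $s\ge\tau/2$, these remaining roots and the integral together contribute at most
\[
 Cq\,e^{-cq^2s/\tau}+q^{-1}e^{-cs/q}\le C\rho^s/q .
\]
Since $\sum_{|k|\ge2}|k|e^{-ck^2s/\tau}\le Ce^{-cs/\tau}$ for $s\ge\tau/2$, summing over the roots $e^{\omega_k}$ proves \eqref{eq:goal}. It also gives
\begin{equation}\label{eq:cos}
 y_s=\rho^s\big(2\cos(\theta_1s)+O(1/q)+O(e^{-cs/\tau})\big).
\end{equation}

\emph{Step 4: bounded $q$.} Fix $3\le q<q_0$ and let $p$ range over $[0,1]$. We claim that the roots of maximal modulus of $z^q+\dots+z+p$ are simple. For $p\in\{0,1\}$, all roots are simple. For $0<p<1$, a multiple root $\lambda$ satisfies
\[
 \lambda^q=\frac{1-p}{q+1},\qquad\lambda=-\frac{p(q+1)}{q(1-p)} .
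\]
The moduli of the $q$ roots have product $p$, so maximality would give $(1-p)/(q+1)\ge p$. Then $|\lambda|\le1/q$ and $p\le1/(q+2)$. This implies $q^{-q}\ge|\lambda|^q\ge1/(q+2)$, which is false for $q\ge3$. The claim follows. The root $1$ of $\chi$ is always simple, and $\rho>0$ on $[0,1]$.

Near each value of $p$, we can therefore move the contour in \eqref{eq:contour} to a fixed circle of radius less than $\rho$. We choose it so that $|\chi|$ is bounded below on the circle and the roots outside it remain simple, with bounded coefficients. By compactness, $|y_s|\le C\rho^s$ uniformly in $p$. As $q$ is bounded, this is the second part of \eqref{eq:goal}.

For $0<p<1$, the kernel $P$ is irreducible and aperiodic, so $\rho<1$. Near the endpoints, the implicit function theorem gives the nontrivial roots close to the unit circle as
\begin{align*}
 &\xi\big(1+p(\xi^{-1}-1)/q+O(p^2)\big),&&\xi^q=1,\ \xi\ne1,\quad p\to0,\\
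 &\xi\big(1+(1-p)(\xi-1)/(q+1)+O((1-p)^2)\big),&&\xi^{q+1}=1,\ \xi\ne1,\quad p\to1 .
\end{align*}
Since $\operatorname{Re}\xi<1$, the positive continuous function $\log(1/\rho)/v$ has finite positive limits at both endpoints. This proves the first part of \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:system}}\label{app:cor}
\begin{proof}
Here $q\to\infty$. The formula for $\rho$ is \eqref{eq:roots} with $k=1$, because $v/\bar q^3=nr(n-r)/N^3$. Also $\rho^{q+1}\to1$ and $\theta_1=2\pi/q+O(q^{-2})$. Hence $\sum_b\pi(b)\cos^2(\theta_1(s-b))\to1/2$ uniformly in $s$. By \eqref{eq:hy} and \eqref{eq:cos}, $H_t=(2+o(1))\rho^{2t}$ whenever $t/\tau\to\infty$. If $t/\tau$ stays bounded, both $NH_t$ and $N\rho^{2t}$ tend to infinity. The claims now follow from \eqref{eq:profile} and \eqref{eq:cutoff}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:urn}}\label{app:urn}
\begin{proof}
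Take $\tau=\lceil q^2/v\rceil$. The kernel is circulant, with eigenvalues $\lambda_j=1-p+pe^{2\pi\ii j/q}$. Thus
\[
 |\lambda_j|^2=1-4v\sin^2(\pi j/q),\qquad\max|h_t|\le\sum_{j=1}^{q-1}|\lambda_j|^t,\qquad H_t=\sum_{j=1}^{q-1}|\lambda_j|^{2t}.
\]
For $q\ge3$, we have $\rho=|\lambda_1|\ge1/2$, and $\log(1/\rho)$ has order $1/\tau$. For $1\le j\le q/2$,
\[
 \sin^2\frac{\pi j}q-\sin^2\frac\pi q=\sin\frac{\pi(j-1)}q\,\sin\frac{\pi(j+1)}q\ge\frac{c(j^2-1)}{q^2}.
\]
Therefore $|\lambda_j|^t\le\rho^te^{-c(j^2-1)t/\tau}$, while $1-|\lambda_j|^2\le Cj^2/\tau$. Summing over $j$, and using $|\lambda_{q-j}|=|\lambda_j|$, proves Assumption~\ref{as:one}. It also shows that $H_t=(2+o(1))\rho^{2t}$ when $t/\tau\to\infty$.

Until two balls meet, the difference of their positions moves as the walk $Y$ in \eqref{eq:walk}, modulo $q$. Balls at distance $j$ thus fail to meet within $\ell$ steps with probability at most $j/\sqrt{v\ell}$. This gives the first part of Assumption~\ref{as:two}. For the second, use single urns when $q<K$, and arcs with lengths between $\lceil q/K\rceil$ and $2\lceil q/K\rceil$ when $q\ge K$. Theorem~\ref{thm:main} applies, and we conclude as in Appendix~\ref{app:cor}.
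\end{proof}

\subsection{Proofs of Proposition~\ref{prop:energy} and the Remark}\label{app:energy}
\begin{proof}[Proof of Proposition~\ref{prop:energy}]
Use the same random tie-breaking priorities in both schedules. They agree until the unconstrained schedule selects an ineligible client. That schedule is independent of the harvests, so we condition on it. Consecutive selections of a client are at least $qR\ge B+1$ slots apart, so a selected client is idle.

At its $(k+1)$-th selection, a client holds at least $B+1+E_{\rm res}+\Sigma_k$ units. Here $\Sigma_k$ is a sum of $k$ independent copies of $\mathrm{Binomial}(qR,\delta)-(B+1)$. If $\delta=1$, then $\Sigma_k\ge0$. In general, applying (F1) to each slot gives
\[
 \E e^{-\kappa\Sigma_1}\le\exp\big(-\kappa(\delta qR-B-1)+\kappa^2qR/8\big)=1 .
\]
So $e^{-\kappa\Sigma_k}$ is a nonnegative supermartingale, and $\Pr[\inf_k\Sigma_k<-E_{\rm res}]\le e^{-\kappa E_{\rm res}}$. A union bound over the clients finishes the proof.
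\end{proof}

\begin{proof}[Proof of \eqref{eq:auto}]
Let $\psi=P^t(0,0)$. By symmetry, the probability that $i$ joins the group at time $0$ and $j$ joins the group at time $t$ is $n\psi/N$ if $i=j$, and $n(n-\psi)/(N(N-1))$ otherwise. Since $\sum_i\boldsymbol\xi_i=0$,
\[
 \E\langle\mathbf e_0,\mathbf e_t\rangle=\frac{\zeta^2}n\Big(\psi-\frac{n-\psi}{N-1}\Big)=\frac{\zeta^2}{N-1}\Big(\frac{N\psi}n-1\Big)=\frac{\zeta^2}{N-1}\,h_t(0,0).\qedhere
\]
\end{proof}

\end{document}
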